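\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\supp}{\operatorname{supp}}

\title{Optimal control problems with $L^0(\Omega)$ constraints:
generic existence and generic nonexistence for noncompact operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
We ask whether linear-quadratic control problems with a bound on the measure of the support have solutions when the control-to-observation operator is not compact.
For controls with values in a Hilbert space, we prove existence for a residual set of targets, provided the operator is compact in the spatial variable for each fixed control profile.
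If the operator is also onto, this includes minimum norm exact control.
In particular, an optimal actuator region of prescribed measure exists for generic initial data of the wave equation, on every bounded domain and for every time horizon.
The assumption on the operator cannot be dropped.
We construct an orthogonal projection in $L^2(\Omega)$ such that, for a residual set of targets, the tracking problem has no solution for any positive cost parameter and any nontrivial bound on the support.

\section{Introduction}

Let $U,Y$ be separable real Hilbert spaces, and let $S:L^2(\Omega;U)\to Y$ be linear and bounded.
Given a target $y\in Y$, $\alpha>0$, and $\tau\in(0,\meas(\Omega))$, we consider
\begin{equation}\tag{$P_\alpha$}
 \min\ \frac12\|Su-y\|^2+\frac\alpha2\|u\|^2
 \quad\text{subject to}\quad \|u\|_0\le\tau,
\end{equation}
where $\|u\|_0$ is the measure of $\supp u:=\{x:\ u(x)\neq0\}$.
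The value $\alpha=0$ will stand for the exact control problem
\begin{equation}\tag{$P_0$}
 \min\ \frac12\|u\|^2
 \quad\text{subject to}\quad Su=y,\quad \|u\|_0\le\tau .
\end{equation}
For $U=\R$ and $\alpha>0$, this is the linear-quadratic case of the problem studied by Wachsmuth \cite{W22}.
For $U=L^2(0,T)$, the support is a spatial region on which a time-dependent control acts.
This is actuator design, whose relation to $L^0$ constraints is pointed out in \cite{W22}, see also \cite{KKS}.

The maximum principle of \cite{W22} describes solutions, but leaves open whether there are any.
The feasible set is not weakly closed, and minimizing sequences may oscillate.

Let us review what is known.
An unsolvable problem with $L^0$ cost is given in \cite{W19}.
Existence was proven under conditions on level sets of the adjoint state \cite{IK}, and for controls in spaces that embed compactly into $L^1(\Omega)$ \cite{DW}.
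Problem $(P_0)$ for the wave equation was treated numerically in \cite{Mu} and by relaxation in \cite{Pe}.
Privat, Tr\'elat, and Zuazua \cite{PTZ} showed in one space dimension that an optimal region exists for some initial data and does not exist for others.
So one would like to know which case is typical.

Generic existence for nonconvex problems is a classical subject.
The results of \cite{St,Za,DCW} perturb the cost by an arbitrary linear functional of the control, or they perturb the whole integrand.
A change of the target only produces functionals in the range of $S^*$.
Theorems of nearest point type \cite{Ed,BT} do perturb the target.
Applied in $Y$, they require the set of pairs $(Su,s)$ with $\|u\|_0\le\tau$ and $s\ge\|u\|^2$ to be closed, which is exactly the missing property.

We prove two results.
Theorem~\ref{thm_ex} gives solutions for a residual set of targets if $\varphi\mapsto S(\varphi e)$ is compact on $L^\infty(\Omega)$ for each fixed $e\in U$, and if $S$ is onto in the case $\alpha=0$.
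The operator $S$ itself need not be compact.
The compactness condition holds for every evolution equation with an admissible control operator and a generator with compact resolvent.
This yields optimal actuator regions for generic data of the wave equation in any dimension, see Corollary~\ref{cor_wave}.
To our knowledge, this was not known even in one dimension.

One might now expect generic existence for all bounded operators.
Theorem~\ref{thm_non} shows that this is false already for $U=\R$.
There is an orthogonal projection $S$ such that, for a residual set of targets, $(P_\alpha)$ is unsolvable for all $\alpha>0$ and all $\tau\in(0,\meas(\Omega))$ simultaneously.

Two ideas are borrowed from elsewhere.
Working at continuity points of a functional that measures oscillations is the Baire category method for differential inclusions, see, e.g., \cite{BP}.
The counterexample applies Kashin's splitting \cite{Ka} to spaces of martingale differences, as in the infinite-dimensional splitting of Kashin and Krivine, see \cite[Chapter 7]{Pi86}.

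\paragraph{Notation}
Throughout, $\Omega$ is a finite non-atomic measure space with separable $L^1(\Omega)$, for instance a bounded domain or its smooth boundary.
Hilbert space norms and inner products are written as $\|\cdot\|$ and $(\cdot,\cdot)$.
The characteristic function of $A$ is $\chi_A$.
Relations between measurable sets hold up to null sets.
A set is meager if it is a countable union of nowhere dense sets, and residual if its complement is meager.

\section{Sufficient optimality conditions}\label{sec2}

In this section and the next, we work under the following assumption.

\begin{assumption}\label{ass}
\quad
\begin{enumerate}
\item $S:L^2(\Omega;U)\to Y$ is linear and bounded, and $\tau\in(0,\meas(\Omega))$.
\item Either $\alpha>0$, or $\alpha=0$ and $S$ is onto.
\item\label{ass3} For each $e\in U$, the operator $\varphi\mapsto S(\varphi e)$ is compact from $L^\infty(\Omega)$ to $Y$.
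\end{enumerate}
\end{assumption}

We replace supports by densities from the convex set
\[
 \Theta:=\Big\{\theta\in L^\infty(\Omega):\ 0\le\theta\le1,\ \int_\Omega\theta\dx=\tau\Big\},
\]
which is compact and metrizable in the weak-$*$ topology.
For $z\in Y$ and $\theta\in\Theta$, set
\[
 \rho_z(x):=\|(S^*z)(x)\|_U^2,\qquad G(\theta)z:=S(\theta S^*z),
\]
\[
 \Phi_\theta(z):=\frac\alpha2\|z\|^2+\frac12\int_\Omega\theta\rho_z\dx,
 \qquad \Phi(z):=\max_{\theta\in\Theta}\Phi_\theta(z).
\]
The set of maximizers is denoted by $\Theta(z)$.
The maximum of the integral is the largest-$\tau$-norm of $\rho_z$ from \cite{DW}.
The first claim below is a variant of \cite[Lemma 3.3]{W22}.

\begin{lemma}\label{lem_phi}
For each $z\in Y$ there is $t(z)\ge0$ such that
\begin{equation}\label{eq_level}
 \Theta(z)=\{\theta\in\Theta:\ \theta=1\text{ on }\{\rho_z>t(z)\},\ \theta=0\text{ on }\{\rho_z<t(z)\}\}.
\end{equation}
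The function $\Phi$ is convex and continuous, $\Phi(z)\ge c\|z\|^2$ with some $c>0$, and
\begin{equation}\label{eq_sub}
 \partial\Phi(z)=\{\alpha z+G(\theta)z:\ \theta\in\Theta(z)\}.
\end{equation}
\end{lemma}
\begin{proof}
Choose $t\ge0$ with $\meas\{\rho_z>t\}\le\tau\le\meas\{\rho_z\ge t\}$.
Then the right-hand side of \eqref{eq_level} is non-empty.
It consists of those $\theta\in\Theta$ for which equality holds in
\[
 \int_\Omega\theta\rho_z\dx=t\tau+\int_\Omega\theta(\rho_z-t)\dx\le t\tau+\int_\Omega(\rho_z-t)^+\dx .
\]
The function $\Phi$ is convex and locally bounded, hence continuous.
The lower bound follows by taking $\theta$ constant, since $S^*$ is bounded from below if $S$ is onto.
The subdifferential of a maximum of continuous convex functions that depend continuously on a compact index is the closed convex hull of the active subgradients \cite[Section 4.2]{IT}.
Here these form the right-hand side of \eqref{eq_sub}, which is already convex and weakly compact.
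\end{proof}

It follows that the conjugate $\Phi^*$ is finite and continuous.
For each $y$ there is $z$ with $y\in\partial\Phi(z)$, namely any minimizer of $\Phi-(y,\cdot)$.
We define the set of optimal densities by
\begin{equation}\label{eq_gamma}
 \Gamma(y):=\{\theta\in\Theta:\ (y,\zeta)-\Phi_\theta(\zeta)\le\Phi^*(y)\ \ \forall\zeta\in Y\}.
\end{equation}

\begin{lemma}\label{lem_suff}
Let $y\in\partial\Phi(z)$. Then
\begin{equation}\label{eq_gamma2}
 \Gamma(y)=\{\theta\in\Theta(z):\ y=\alpha z+G(\theta)z\}\ne\emptyset.
\end{equation}
If $\chi_A\in\Gamma(y)$, then $\bar u:=\chi_AS^*z$ solves $(P_\alpha)$.
\end{lemma}
\begin{proof}
Every $\theta\in\Theta$ satisfies
\[
 \sup_\zeta\big[(y,\zeta)-\Phi_\theta(\zeta)\big]\ge(y,z)-\Phi_\theta(z)\ge(y,z)-\Phi(z)=\Phi^*(y).
\]
So $\theta\in\Gamma(y)$ if and only if both inequalities are equalities.
Together with \eqref{eq_sub}, this proves \eqref{eq_gamma2}.

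Let $J(u):=\frac12\|u\|^2+\frac1{2\alpha}\|Su-y\|^2$, where the last term is omitted for $\alpha=0$.
Let $u$ be feasible, and let $E\supseteq\supp u$ have measure $\tau$.
By Young's inequality,
\[
 J(u)\ge\frac12\|u\|^2+(z,y-Su)-\frac\alpha2\|z\|^2\ge(y,z)-\Phi_{\chi_E}(z)\ge\Phi^*(y).
\]
Since $y-S\bar u=\alpha z$ and $\chi_A\in\Theta(z)$, the control $\bar u$ is feasible and gives equality throughout with $E=A$.
\end{proof}

Thus we need a characteristic function in $\Gamma(y)$. For measurable $B\subseteq\Omega$, let
\[
 \delta_B(y):=\sup_{\theta\in\Gamma(y)}\int_B\theta(1-\theta)\dx .
\]

\begin{lemma}\label{lem_res}
There is a residual set $\mathcal R\subseteq Y$ such that for each $y\in\mathcal R$:
\begin{enumerate}
\item $\delta_B$ is continuous at $y$ for every measurable $B\subseteq\Omega$,
\item $\Phi-(y,\cdot)$ has a unique minimizer, and all minimizing sequences converge strongly to it.
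\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq_gamma} and continuity of $\Phi^*$, the graph of $\Gamma$ is closed in $Y\times\Theta$.
The concave functional $\theta\mapsto\int_B\theta(1-\theta)\dx$ is weak-$*$ upper semicontinuous on the compact set $\Theta$.
Hence $\delta_B$ is upper semicontinuous, so its continuity points form a residual set.
We have $|\delta_B-\delta_{B'}|\le\meas(B\triangle B')$.
It therefore suffices to intersect these residual sets over a countable dense family of sets $B$.

A continuous convex function on a Hilbert space is Fr\'echet differentiable on a residual set \cite[Chapter 2]{Ph}.
Let $\Phi^*$ have the Fr\'echet derivative $z$ at $y$, and let $(y,z_n)-\Phi(z_n)=\Phi^*(y)-\epsilon_n$ with $\epsilon_n\to0$.
Then
\[
 (z_n-z,h)\le\Phi^*(y+h)-\Phi^*(y)-(z,h)+\epsilon_n\qquad\forall h\in Y.
\]
We take the supremum over $\|h\|=s$, divide by $s$, and let first $n\to\infty$ and then $s\to0$.
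This gives $z_n\to z$.
\end{proof}

\section{Existence of solutions for generic targets}\label{sec3}

We will show that the problem is solvable for every $y\in\mathcal R$.
Optimal densities can be fractional only on a level set of $\rho_z$.
We split this set into two parts.
On one part, only finitely many moments of the density are observed locally, and Lyapunov's theorem applies.
On the other part, a small change of the target destroys the level set.
This second step relies on the following lemma.

\begin{lemma}\label{lem_gp}
Let $\meas(B)>0$, and let $R:Y\to L^1(B)$ be linear and bounded.
Suppose $\{(R\zeta)|_E:\ \zeta\in Y\}$ is infinite-dimensional for every $E\subseteq B$ of positive measure.
Then for each $m$ there is a dense set of $(\zeta_1,\dots,\zeta_m)\in Y^m$ such that $1,R\zeta_1,\dots,R\zeta_m$ are linearly independent on every subset of $B$ of positive measure.
\end{lemma}
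\begin{proof}
Let $F\subseteq L^1(B)$ be a subspace of dimension $n<\infty$, and fix representatives of a basis.
By induction on $m$, it suffices to find a dense set of $\zeta$ such that $\meas\{R\zeta=f\}=0$ for all $f\in F$.

Let $(e_i)$ be an orthonormal basis of $Y$.
Then $k(x):=(2^{-i}(Re_i)(x))_i$ belongs to $\ell^1\subseteq\ell^2$ for almost all $x$.
If $k$ maps a set $E$ into a finite-dimensional subspace, then $\{(R\zeta)|_E:\ \zeta\in Y\}$ is finite-dimensional, so $\meas(E)=0$.
By Fubini's theorem and induction, the vectors $k(x_0),\dots,k(x_n)$ are linearly independent for almost all $(x_0,\dots,x_n)\in B^{n+1}$.

Given $\zeta_0\in Y$ and $\epsilon>0$, set $\zeta:=\zeta_0+\epsilon\sum_i2^{-i}\gamma_ie_i$ with independent standard Gaussian variables $\gamma_i$.
For almost every tuple $(x_0,\dots,x_n)$, the vector $((R\zeta)(x_j))_j$ is a non-degenerate Gaussian in $\R^{n+1}$.
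It almost surely avoids the proper subspace $\{(f(x_j))_j:\ f\in F\}$.
By Fubini's theorem, almost every realization of $\zeta$ has this property for almost every tuple.
If such a realization satisfies $R\zeta=f$ on $E$ with $f\in F$, then $E^{n+1}$ is a null set, and so is $E$.
Letting $\epsilon\to0$ proves density.
\end{proof}

\begin{theorem}\label{thm_ex}
Let Assumption~\ref{ass} be satisfied.
Then $(P_\alpha)$ has a solution for all $y$ in a residual subset of $Y$.
For these $y$ there are $z\in Y$, $t\ge0$, and a set $A$ of measure $\tau$ such that $\bar u=\chi_AS^*z$ is a solution, $y=\alpha z+S\bar u$, and
\[
 \{\rho_z>t\}\subseteq A\subseteq\{\rho_z\ge t\}.
\]
\end{theorem}
\begin{proof}
Let $y\in\mathcal R$, let $z$ minimize $\Phi-(y,\cdot)$, and fix $\theta\in\Gamma(y)$.
Set $p:=S^*z$ and $Z:=\{\rho_z=t(z)\}$.
Define $R:Y\to L^1(\Omega)$ by
\[
 (R\zeta)(x):=\big(p(x),(S^*\zeta)(x)\big)_U .
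\]
Then
\begin{equation}\label{eq_R}
 (G(\theta')z,\zeta)=\int_\Omega\theta'R\zeta\dx\qquad\forall\theta'\in\Theta,\ \zeta\in Y.
\end{equation}
Consider countable disjoint families of sets $Z_j\subseteq Z$ such that each space $R(Y)|_{Z_j}$ is finite-dimensional.
By exhaustion, there is such a family whose union has maximal measure.
Let $B:=Z\setminus\bigcup_jZ_j$.
We claim that
\begin{equation}\label{eq_claim}
 \delta_B(y)=0.
\end{equation}
We may assume $\meas(B)>0$. By maximality, Lemma~\ref{lem_gp} applies on $B$.

\emph{Step 1: Construction of nearby targets.}
The set $K:=\{S(\theta'p):\ \theta'\in\Theta\}$ is totally bounded.
Indeed, if $p$ is replaced by a simple function, this follows from Assumption~\ref{ass}(\ref{ass3}).
The general case follows by approximating $p$ in $L^2(\Omega;U)$.

Let $\epsilon>0$.
By Lemma~\ref{lem_gp}, there are $\zeta_1,\dots,\zeta_m,\psi\in Y$ such that the $\epsilon$-balls around the $\zeta_i$ cover $K$, and $1,R\zeta_1,\dots,R\zeta_m,R\psi$ are linearly independent on every subset of $B$ of positive measure.
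Let $V$ be the span of the $\zeta_i$. Note that $\psi\notin V$.

Let $z_n$ minimize $\Phi-(y,\cdot)$ on the affine space $z+\frac1n\psi+V$.
Comparison with $z+\frac1n\psi$ shows that $(z_n)$ is a minimizing sequence on $Y$.
Thus $z_n\to z$ by Lemma~\ref{lem_res}.
By optimality of $z_n$ and \eqref{eq_sub}, there is $\theta_n\in\Theta(z_n)$ such that
\[
 y_n:=\alpha z_n+G(\theta_n)z_n\in\partial\Phi(z_n),\qquad y_n-y\perp V.
\]
Since $\|G(\theta_n)\|\le\|S\|^2$, we have
\[
 y_n-y=S(\theta_np)-S(\theta p)+o(1).
\]
The right-hand side has distance at most $2\epsilon+o(1)$ from $V$, and the left-hand side is orthogonal to $V$.
Hence
\begin{equation}\label{eq_near}
 \limsup_{n\to\infty}\|y_n-y\|\le2\epsilon.
\end{equation}

\emph{Step 2: The level set disappears from $B$.}
Let $E_n:=B\cap\{\rho_{z_n}=t(z_n)\}$.
By \eqref{eq_level} and \eqref{eq_gamma2}, we have $\delta_B(y_n)\le\meas(E_n)$.
Write $z_n-z=s_n\xi_n$ with $s_n>0$ and unit vectors $\xi_n\in V+\R\psi$.
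Then $s_n\to0$, and $\xi_n\to\xi\ne0$ along a subsequence.
Along this subsequence,
\[
 g_n:=\frac{\rho_{z_n}-\rho_z}{s_n}=2R\xi_n+s_n\rho_{\xi_n}\ \to\ g:=2R\xi\quad\text{in }L^1(\Omega).
\]
The function $g_n$ is constant on $E_n$ because $E_n\subseteq Z$. So for all $\beta>0$,
\[
 \meas(E_n)\le\meas\{|g_n-g|>\beta\}+\sup_{c\in\R}\meas\{x\in B:\ |g(x)-c|\le\beta\}.
\]
By the choice of the $\zeta_i$ and $\psi$, all level sets of $g$ in $B$ are null.
Hence the supremum tends to zero as $\beta\to0$, and $\meas(E_n)\to0$ along the subsequence.
Together with \eqref{eq_near}, we find $y'$ with $\|y'-y\|\le3\epsilon$ and $\delta_B(y')\le\epsilon$.
The set $B$ does not depend on $\epsilon$, and $\delta_B$ is continuous at $y$.
This proves \eqref{eq_claim}.

\emph{Step 3: Construction of the support.}
By \eqref{eq_level} and \eqref{eq_claim}, $\theta$ takes only the values $0$ and $1$ outside $\bigcup_jZ_j$.
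Lyapunov's theorem \cite[Chapter IX]{DU} states that finitely many moments of a density $0\le\theta\le1$ are reproduced by a characteristic function.
We apply it on $Z_j$ to the function $1$ and a basis of $R(Y)|_{Z_j}$.
This gives $A_j\subseteq Z_j$ with
\[
 \meas(A_j)=\int_{Z_j}\theta\dx,\qquad
 \int_{A_j}R\zeta\dx=\int_{Z_j}\theta R\zeta\dx\quad\forall\zeta\in Y.
\]
Let $A$ be the union of the sets $A_j$ and of $\{\theta=1\}\setminus\bigcup_jZ_j$.
Then $\chi_A\in\Theta(z)$ by \eqref{eq_level}, and $G(\chi_A)z=G(\theta)z$ by \eqref{eq_R}.
Hence $\chi_A\in\Gamma(y)$, and Lemma~\ref{lem_suff} finishes the proof.
\end{proof}

\section{Optimal actuator regions for evolution equations}\label{sec4}

Let $\mathcal A$ generate a strongly continuous semigroup on $Y$. We consider the system
\[
 w'=\mathcal Aw+\mathcal Bu\quad\text{on }(0,T),\qquad w(0)=w_0 .
\]
Here $\mathcal B$ is an admissible control operator on $L^2(\Omega;\R^k)$ in the sense of \cite[Chapter 4]{TW}.
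That is, $\mathcal B$ maps boundedly into the extrapolation space $Y_{-1}$, and
\begin{equation}\label{eq_S}
 Su:=\int_0^Te^{(T-t)\mathcal A}\mathcal Bu(t)\,\mathrm dt
\end{equation}
is bounded from $L^2((0,T)\times\Omega;\R^k)$ to $Y$.
Every bounded $\mathcal B$ with values in $Y$ is admissible.
We take $U:=L^2(0,T;\R^k)$ and $y:=w_T-e^{T\mathcal A}w_0$, where $w_T$ is the desired terminal state.
Then $Su-y=w(T)-w_T$.
The constraint $\|u\|_0\le\tau$ says that $u$ vanishes outside $(0,T)\times\omega$ for some set $\omega$ of measure $\tau$.

\begin{theorem}\label{thm_act}
Let $\mathcal A$ have compact resolvent, let $\mathcal B$ be admissible, and let $\tau\in(0,\meas(\Omega))$.
Let $\alpha>0$, or let $\alpha=0$ and the operator \eqref{eq_S} be onto.
Then, for each $w_0$, problem $(P_\alpha)$ has a solution for a residual set of $w_T\in Y$.
If $\mathcal A$ generates a group, then for each $w_T$ it has a solution for a residual set of $w_0\in Y$.
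\end{theorem}
\begin{proof}
Let $\lambda$ be a real number in the resolvent set of $\mathcal A$, and let $e\in C_c^\infty(0,T;\R^k)$.
Integration by parts in time, carried out in $Y_{-1}$, gives
\[
 S(\varphi e)=(\lambda-\mathcal A)^{-1}S\big(\varphi\,(\lambda e-e')\big)\qquad\forall\varphi\in L^\infty(\Omega).
\]
So $\varphi\mapsto S(\varphi e)$ is compact.
Such $e$ are dense in $U$, and norm limits of compact operators are compact.
Hence Assumption~\ref{ass} holds, and Theorem~\ref{thm_ex} applies.
The map $w_T\mapsto y$ is a homeomorphism of $Y$, and for a group so is $w_0\mapsto y$.
\end{proof}

\begin{corollary}\label{cor_wave}
Let $\Omega\subseteq\R^d$ be open and bounded, $T>0$, and $\tau\in(0,\meas(\Omega))$.
For measurable $\omega\subseteq\Omega$, let $C(\omega)\in[0,\infty]$ be the infimum of $\|u\|_{L^2((0,T)\times\Omega)}$ over all $u$ such that the solution of
\[
 \partial_t^2w-\Delta w=\chi_\omega u,\qquad w|_{\partial\Omega}=0,\qquad (w,\partial_tw)(0)=(w^0,w^1)
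\]
satisfies $(w,\partial_tw)(T)=0$.
Then, for a residual set of $(w^0,w^1)\in H_0^1(\Omega)\times L^2(\Omega)$, the function $C$ attains a finite minimum among the sets of measure $\tau$.
\end{corollary}
\begin{proof}
The equation defines a group on $H_0^1(\Omega)\times L^2(\Omega)$.
Its generator has compact resolvent by Rellich's theorem, and $\mathcal Bu=(0,u)$ is bounded.
It remains to show that $S$ is onto.
Let $v$ be the free wave with given terminal data, and let $\phi(t)$ be smooth with $\phi=0$ near $0$ and $\phi=1$ near $T$.
Then $\phi v$ starts from rest and reaches these data with the square integrable control $2\phi'\partial_tv+\phi''v$.
\end{proof}

By the nonexistence results of \cite{PTZ}, the conclusion does not hold for all initial data.
Theorem~\ref{thm_act} also covers admissible boundary controls, with $\Omega$ the boundary and its surface measure.

\section{A problem that is generically unsolvable}\label{sec5}

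We now show that Assumption~\ref{ass}(\ref{ass3}) cannot be omitted. From here on, $U=\R$.
The building block is a projection in $L^2(0,1)$ that maps the characteristic functions onto a set which is meager, but dense in a ball.
We write $\|\cdot\|_q$ for $L^q$ norms on a probability space.

\begin{lemma}\label{lem_kashin}
There is an absolute constant $\kappa\ge1$ with the following property.
Regard $\R^m$ as the functions on $m$ points with the uniform probability measure.
Every subspace $H$ of dimension $h\ge\max(2,m/2)$ is an orthogonal sum of nonzero subspaces $H'$ and $H''$ such that $\|f\|_2\le\kappa\|f\|_1$ for all $f\in H'\cup H''$.
\end{lemma}
\begin{proof}
We use Szarek's volume ratio form of Kashin's theorem \cite[Chapter 6]{Pi89}.
Let a symmetric convex body in an $h$-dimensional Euclidean space, $h\ge2$, contain the unit ball and have at most $a^h$ times its volume.
Then there are orthogonal subspaces of dimensions $\lfloor h/2\rfloor$ and $\lceil h/2\rceil$ whose intersections with the body lie in a ball of radius depending only on $a$.

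Let $B_2\subseteq B_1$ be the unit balls of the two norms.
Then $\operatorname{vol}B_1=(2m)^m/m!\le(2\mathrm e)^m$ and $\operatorname{vol}B_2\ge2^m$.
Take a maximal subset of $B_1\cap H$ that is $1$-separated in $\|\cdot\|_2$.
It has at most $\operatorname{vol}(\frac32B_1)/\operatorname{vol}(\frac12B_2)\le(3\mathrm e)^m$ points.
So $B_1\cap H$ is covered by $(3\mathrm e)^{2h}$ translates of $B_2\cap H$, and the theorem applies with $a=(3\mathrm e)^2$.
\end{proof}

We also need Burkholder's inequality \cite{Bu}.
For $1<q<\infty$ and martingale differences $f_i$, the $L^q$ norms of $f=\sum_if_i$ and of $(\sum_if_i^2)^{1/2}$ are equivalent, with constants depending only on $q$.
Suppose $\|f_i\|_2\le\kappa\|f_i\|_1$ for all $i$.
Using the reverse Minkowski inequality in $L^{3/4}$ and H\"older's inequality, we get
\[
 \|f\|_2^2\le\kappa^2\sum_i\|f_i\|_{3/2}^2
 \le\kappa^2\Big\|\Big(\sum_if_i^2\Big)^{1/2}\Big\|_{3/2}^2
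 \le C\|f\|_{3/2}^2\le C\|f\|_1^{2/3}\|f\|_2^{4/3}.
\]
Hence all such sums satisfy
\begin{equation}\label{eq_lambda}
 2r\|f\|_2\le\|f\|_1
\end{equation}
with an absolute constant $r\in(0,\frac12]$, which we now fix.

\begin{lemma}\label{lem_block}
Let $\eta\in(0,\frac12)$.
There is a closed infinite-dimensional subspace $X\subseteq L^2(0,1)$ of functions with mean zero whose orthogonal projection $P$ has the following properties.
\begin{enumerate}
\item Let $\vartheta\in[\eta,1-\eta]$ and $w\in X$ with $\|w\|\le r\min(\vartheta,1-\vartheta)$.
Then $w$ lies in the closure of $\{P\chi_A:\ \meas(A)=\vartheta\}$.
\item There is $\delta>0$ such that $\|Pf\|\ge\frac r2\|f\|$ whenever $\|f\|_0\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m_0:=1$ and $m_n:=2^{n+1}m_{n-1}$.
Let $L_n$ be the space of step functions on the partition of $(0,1)$ into $m_n$ equal intervals.
Consider the set
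\[
 Q:=\{(\vartheta,a)\in[\eta,1-\eta]\times\ell^2:\ \|a\|\le r\min(\vartheta,1-\vartheta)\}.
\]
Choose $(\vartheta_n,a_n)\in Q$, $n\ge1$, such that $a_{n,i}=0$ for $i\ge n$ and every point of $Q$ is a cluster point of this sequence.

We construct $d_n$ and nonzero spaces $H_n',H_n''$ by induction, such that
\begin{equation}\label{eq_split}
 L_n=L_{n-1}\oplus\R d_n\oplus H_n'\oplus H_n''
\end{equation}
is an orthogonal sum.
Along the way, we list orthonormal bases of $H_1',H_2',\dots$ as $e_1,e_2,\dots$.
At step $n$, the space $X_{n-1}:=\bigoplus_{i<n}H_i'$ and the vector $w_n:=\sum_{i<n}a_{n,i}e_i\in X_{n-1}$ are known.

By \eqref{eq_lambda}, the functional $(w_n,\cdot)$ on $\R\oplus X_{n-1}$ has norm at most $\|w_n\|/(2r)$ with respect to $\|\cdot\|_1$.
We extend it to $L_{n-1}$ by the Hahn--Banach theorem.
This gives $g_n\in L_{n-1}$ with mean zero, with projection $w_n$ onto $X_{n-1}$, and with $|g_n|\le\frac12\min(\vartheta_n,1-\vartheta_n)$.
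Round the values of $\vartheta_n+g_n$ towards $\frac12$ to multiples of $2^{-n-1}$.
The result $\theta_n\in L_{n-1}$ takes values in $[\frac\eta2,1-\frac\eta2]$.

There is a set $A_n$ with $\chi_{A_n}\in L_n$ whose projection onto $L_{n-1}$ is $\theta_n$.
Put $d_n:=\chi_{A_n}-\theta_n$. Then
\begin{equation}\label{eq_dn}
 |d_n|\le1,\qquad \|d_n\|^2=\int_0^1\theta_n(1-\theta_n)\dx\ge\eta/4 .
\end{equation}
The orthogonal complement of $L_{n-1}\oplus\R d_n$ in $L_n$ has dimension $m_n-m_{n-1}-1\ge m_n/2\ge2$.
Lemma~\ref{lem_kashin} splits it into $H_n'\oplus H_n''$, which completes the step.

Let $X$ and $N$ be the closed spans of all $H_n'$ and all $H_n''$, respectively.
Let $D$ be the closed span of $1,d_1,d_2,\dots$.
Then $L^2(0,1)=X\oplus N\oplus D$.
By \eqref{eq_split}, $Pd_n=0$ and $Pg_n=w_n$. Hence
\[
 \|P\chi_{A_n}-w_n\|\le2^{-n-1},\qquad|\meas(A_n)-\vartheta_n|\le2^{-n-1}.
\]
Given $(\vartheta,w)$ as in the first claim, we pass to a subsequence with $(\vartheta_n,w_n)\to(\vartheta,w)$.
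Changing $A_n$ on sets of vanishing measure, we achieve $\meas(A_n)=\vartheta$. This proves the first claim.

For the second claim, let $E:=\supp f$ have measure at most $\delta\le r^2$.
For $g\in N$, inequality \eqref{eq_lambda} gives
\[
 2r\|g\|\le\sqrt\delta\,\|g\|+\|(1-\chi_E)g\|,
 \quad\text{so}\quad\|\chi_Eg\|^2\le(1-r^2)\|g\|^2.
\]
For $g\in D$, Burkholder's inequality and \eqref{eq_dn} give $\|g\|_4\le C_\eta\|g\|$, so $\|\chi_Eg\|\le C_\eta\delta^{1/4}\|g\|$.
Since $(f,g)=(f,\chi_Eg)$, these estimates bound the projections of $f$ onto $N$ and $D$. We obtain
\[
 \|Pf\|^2\ge\big(r^2-C_\eta^2\sqrt\delta\big)\|f\|^2,
\]
and the claim follows for small $\delta$.
\end{proof}

\begin{lemma}\label{lem_meager}
For $X$ and $P$ as in Lemma~\ref{lem_block}, the cone
\[
 M:=\{sP\chi_A:\ s>0,\ A\subseteq(0,1)\text{ measurable}\}
\]
is meager in $X$.
\end{lemma}
\begin{proof}
The measurable sets form a complete separable metric space with distance $\meas(A\triangle A')$.
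Fix $A_0$ with $v:=P\chi_{A_0}\ne0$.
Choose $\delta'\in(0,\delta]$ such that $\|\chi_Ev\|\le\frac r8\|v\|^2$ whenever $\meas(E)\le\delta'$.
Let $\mathcal N$ be the closed ball of radius $\delta'/2$ around $A_0$.
Countably many such balls cover $\{A:\ P\chi_A\ne0\}$.
So it suffices to show that each set
\[
 M_k:=\{sP\chi_A:\ 1/k\le s\le k,\ A\in\mathcal N\},\qquad k\in\mathbb N,
\]
is closed and has empty interior.

Let $A,A'\in\mathcal N$, $s,s'\in[1/k,k]$, $f:=\chi_A-\chi_{A'}$, and
\[
 h:=sP\chi_A-s'P\chi_{A'}=(s-s')P\chi_A+s'Pf .
\]
We have $(v,\chi_A)\ge\frac12\|v\|^2$ and $|(v,f)|\le\frac r8\|v\|^2\|f\|$.
Testing $h$ with $v$ yields
\[
 |s-s'|\le\frac{2\|h\|}{\|v\|}+\frac r4s'\|f\|.
\]
On the other hand, $\frac r2s'\|f\|\le s'\|Pf\|\le\|h\|+|s-s'|$ by Lemma~\ref{lem_block}.
Combining the two estimates, we find $C$, depending only on $k$ and $v$, with
\begin{equation}\label{eq_snow}
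 \meas(A\triangle A')=\|f\|^2\le C\|sP\chi_A-s'P\chi_{A'}\|^2 .
\end{equation}
Since $\mathcal N$ is complete and $[1/k,k]$ is compact, this shows that $M_k$ is closed.

Suppose $M_k$ contains the segment from $sP\chi_A$ to $s'P\chi_{A'}$.
We divide it into $n$ equal parts and add the inequalities \eqref{eq_snow} for these parts.
This gives $\meas(A\triangle A')\le C\|h\|^2/n$ for all $n$, so $A=A'$.
Thus every segment in $M_k$ lies on a line through the origin, and $M_k$ contains no ball.
\end{proof}

Next we study the control problem on one block. For $c\in\R$, $w\in X$, and $\alpha>0$, let
\begin{equation}\label{eq_F}
 F(v):=\frac12\Big(\int_0^1v\dx-c\Big)^2+\frac12\|Pv-w\|^2+\frac\alpha2\|v\|^2 .
\end{equation}

\begin{lemma}\label{lem_value}
For all $\vartheta\in[0,1]$,
\begin{equation}\label{eq_value}
 \inf_{\|v\|_0\le\vartheta}F(v)\ge\frac{\alpha c^2}{2(\alpha+\vartheta)}.
\end{equation}
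Let $c>0$, $\vartheta\in[\eta,1-\eta]$, and $(1+\alpha)\|w\|\le rc\min(\vartheta,1-\vartheta)$.
Then \eqref{eq_value} is an equality, and the infimum is attained only if $w\in M$.
\end{lemma}
\begin{proof}
The case $\vartheta=0$ is clear.
Otherwise, the mean $b$ of $v$ satisfies $b^2\le\vartheta\|v\|^2$, so
\[
 F(v)\ge\frac12(b-c)^2+\frac{\alpha b^2}{2\vartheta}\ge\frac{\alpha c^2}{2(\alpha+\vartheta)}.
\]
Let $c>0$ and $s:=c/(\alpha+\vartheta)$.
Both inequalities are equalities if and only if $v=s\chi_A$ with $\meas(A)=\vartheta$ and $Pv=w$.
Under the stated conditions, Lemma~\ref{lem_block} provides sets $A_n$ of measure $\vartheta$ with $P\chi_{A_n}\to w/s$.
Then $F(s\chi_{A_n})$ converges to the lower bound.
\end{proof}

We now combine infinitely many blocks.
A solution would have to avoid the range of Lemma~\ref{lem_value} on every block, and we show that this is never optimal.

\begin{theorem}\label{thm_non}
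Let $\meas(\Omega)>0$.
There are an orthogonal projection $S:L^2(\Omega)\to L^2(\Omega)$ and a residual set of targets $y\in L^2(\Omega)$ for which $(P_\alpha)$ has no solution for any $\alpha>0$ and any $\tau\in(0,\meas(\Omega))$.
\end{theorem}
\begin{proof}
\emph{Step 1: The operator and the targets.}
Partition $\Omega$ into sets $\Omega_j$, $j\ge1$, of measure $\mu_j>0$ with $\mu_{2i-1}=\mu_{2i}$.
By the isomorphism theorem for separable non-atomic measure algebras \cite[\S41]{Ha}, we can identify $\Omega_j$, with normalized measure, with $(0,1)$.
A function $u\in L^2(\Omega)$ is then a sequence of $u_j\in L^2(0,1)$ with
\[
 \|u\|^2=\sum_j\mu_j\|u_j\|^2,\qquad\|u\|_0=\sum_j\mu_j\|u_j\|_0 .
\]
Let $X_j$ and $M_j$ be given by Lemmas~\ref{lem_block} and~\ref{lem_meager} for $\eta=1/(j+2)$.
Let $S_j$ be the orthogonal projection onto $\R\oplus X_j$, and define $(Su)_j:=S_ju_j$.

Replacing $y$ by $Sy$ changes the objective by a constant.
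So it suffices to find a residual set in the range $W$ of $S$.
For $y\in W$, write $y_j=c_j+w_j$ with $c_j\in\R$ and $w_j\in X_j$.
The following properties hold on a residual subset of $W$:
\begin{enumerate}
\item[(a)] $w_j\notin M_j$ for all $j$.
\item[(b)] $y\ne0$ almost everywhere.
\item[(c)] For all $c,c'>0$, there is a subsequence of indices $i$ along which $y_{2i-1}\to c$ and $y_{2i}\to c'$ in $L^2(0,1)$.
\end{enumerate}
Property (a) is residual by Lemma~\ref{lem_meager}, since $y\mapsto w_j$ is continuous and open.
For (b), the sets $\{y:\ \meas\{y=0\}\ge1/k\}$ are closed.
They have empty interior, as one sees by adding small constants.
For (c), fix rational $c,c'$ and $k\in\mathbb N$.
The set of $y$ with $\|y_{2i-1}-c\|+\|y_{2i}-c'\|<1/k$ for some $i\ge k$ is open.
It is dense because $\mu_j\to0$ and $\mu_j\|y_j\|^2\to0$.
Intersecting these countably many sets gives (c).

Let $y$ satisfy (a)--(c), and suppose $u$ solves $(P_\alpha)$ for some $\alpha>0$ and $\tau\in(0,\meas(\Omega))$.
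The objective is $\sum_j\mu_jF_j(u_j)$, with $F_j$ as in \eqref{eq_F}.
Let $\vartheta_j:=\|u_j\|_0$.
Then $u_j$ minimizes $F_j$ subject to $\|v\|_0\le\vartheta_j$.
By Lemma~\ref{lem_value} and (a),
\begin{equation}\label{eq_01}
 y_j\to c>0\text{ along a subsequence}\ \Rightarrow\ \min(\vartheta_j,1-\vartheta_j)\to0\text{ along it}.
\end{equation}

\emph{Step 2: A common threshold.}
Let $p:=y-Su$.
Since $\|S\|=1$, the solution $u$ is a fixed point of the proximal gradient step of \cite[Section 5]{W22} with $L=1$.
Indeed,
\[
 \tfrac12\|Sv-y\|^2\le\tfrac12\|Su-y\|^2-(p,v-u)+\tfrac12\|v-u\|^2,
\]
with equality for $v=u$.
So $u$ minimizes $\|v-q\|^2$ subject to $\|v\|_0\le\tau$, where $q:=(u+p)/(1+\alpha)$.
By \cite[Theorem 3.4]{W22}, such a minimizer equals $q$ on its support, and there is $\sigma\ge0$ with $|q|\ge\sigma$ on the support and $|q|\le\sigma$ elsewhere.
With $c^*:=(1+\alpha)\sigma$, this reads
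\begin{equation}\label{eq_thr}
 p=\alpha u\ \text{ and }\ |u|\ge\sigma\quad\text{on }\supp u,\qquad
 |p|\le c^*\quad\text{on }\Omega\setminus\supp u .
\end{equation}
If $\sigma=0$, then $\alpha u=p\in W$ and $y=(1+\alpha)u$, which contradicts (b). So $c^*>0$.

Consider a subsequence with $y_j\to c>0$.
Suppose first that $\vartheta_j\to0$.
From $F_j(u_j)\le F_j(0)$ we see that $\|u_j\|$ is bounded, so $\|u_j\|_1\to0$.
By \eqref{eq_thr},
\[
 c_j=\int_0^1(p_j+u_j)\dx\le c^*+(1+\alpha)\|u_j\|_1,
\]
and hence $c\le c^*$.
Suppose next that $\vartheta_j\to1$. Then
\[
 \|y_j-(S_j+\alpha)u_j\|=\|p_j-\alpha u_j\|\le c^*\sqrt{1-\vartheta_j}\to0 .
\]
Since $\|(S_j+\alpha)^{-1}\|\le1/\alpha$ and $S_j$ fixes the constants, $u_j\to c/(1+\alpha)$.
As $\|u_j\|\ge\sigma\sqrt{\vartheta_j}$, we get $c\ge c^*$.

\emph{Step 3: Exchange of support.}
Let $0<c<c^*<c'$, and take the subsequence from (c).
By \eqref{eq_01} and Step 2, $\vartheta_{2i-1}\to0$ and $\vartheta_{2i}\to1$.
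The two blocks have the same measure.
So we stay feasible if we replace $u_{2i-1}$ and $u_{2i}$ by any two functions with supports of measure at most $\frac12(\vartheta_{2i-1}+\vartheta_{2i})$.
This number tends to $\frac12$, so \eqref{eq_value} is an equality for the new supports if $i$ is large.
For the old supports, we use \eqref{eq_value} as a lower bound.
Optimality of $u$ gives in the limit
\[
 \frac{c^2}{\alpha}+\frac{c'^2}{\alpha+1}\le\frac{c^2+c'^2}{\alpha+\frac12}.
\]
Letting $c,c'\to c^*>0$, we obtain $\frac1\alpha+\frac1{\alpha+1}\le\frac2{\alpha+1/2}$.
This contradicts the strict convexity of $s\mapsto1/s$.
\end{proof}

\begin{remark}
Both theorems concern Baire category, and we make no claim about probability measures on the targets.
The residual set in Theorem~\ref{thm_ex} may depend on $\alpha$ and $\tau$, and the optimal set is only shown to be measurable.
Assumption~\ref{ass}(\ref{ass3}) is not necessary for existence: for $S=I$ and $\alpha>0$, hard thresholding solves the problem for every target.
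\end{remark}

\end{document}
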